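# Runtime Monitoring of Dynamic Fairness with an Unknown Change Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated decisions alter the populations they are made about, so a fairness monitor has to track a moving quantity. Henzinger, Karimi, Kueffner, and Mallik showed how to do this when the monitor is told how much each observation shifts the population mean. We remove this requirement. Suppose that observations fall into $k$ types, each causing an unknown shift, and that the decision-maker's policy is arbitrary. Adaptive regression gives sound intervals, but its guarantee allows order $k^2$ steps at which they are wider than a fixed accuracy. We construct a monitor that is sound at all steps simultaneously and has only $k^{1+O(1/\log\log k)}$ such steps over any polynomial horizon. We also prove that every sound monitor needs $k^{1+\Omega(1/\log\log k)}$ of them. The constants hidden in the two exponents agree up to a factor of two, and both bounds extend to accuracies that shrink with $k$.

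## 1 Introduction

A lending policy changes the credit scores of the people who apply for loans, and an inspection policy changes the incident rates at the sites it inspects. Such feedback can make a system unfair in the long run even if each decision looks fair [6, 15]. A runtime monitor watches the deployed system and reports, after each event, a confidence interval for the current disparity between two groups.

The basic task is to estimate the current mean $\psi_t$ of a feature in one group. Henzinger et al. [7] assume that $\psi_{t+1}=\psi_t+\Delta(O_t)$, where $O_t$ is the latest observation and the *change function* $\Delta$ is known. For sub-exponential noise with parameters $(\sigma^2,\nu)$, their main theorem gives, at each fixed time $t$, a $(1-\delta)$-confidence interval of radius

$$\max\left\{\sqrt{\frac{2\sigma^2}{t}\log\frac2\delta},\ \frac{2\nu}{t}\log\frac2\delta\right\}.$$

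Thus, for noise of unit scale, only $O(\varepsilon^{-2}\log(2/\delta))$ steps are *imprecise*, meaning that the radius exceeds $\varepsilon$.

An outside auditor rarely knows $\Delta$, and [7] lists the relaxation of this assumption as future work. For example, the effect of a default on a credit score may depend on the applicant's profile through a proprietary rule. If there are $k$ types of events, the auditor faces $k$ unknown numbers. Linear regression on the event counts gives $\widetilde O(k^2/\varepsilon^2)$ imprecise steps. This bound is quadratic because the decision-maker may react to the very noise that the monitor is trying to average out.

We show that the quadratic cost can be avoided. For every integer $D\ge1$ and horizon $T$, we construct a monitor that does not know the change function, is sound at all steps simultaneously, and has at most

$$k^{1+1/D}\left(\frac{288\log(3T/\delta)}{\varepsilon^2}\right)^{6\cdot 3^D}$$

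imprecise steps on every run (Theorem 1). A trade-off of this shape is necessary (Theorem 2). For a fixed small accuracy and a polynomial horizon, the optimal number of imprecise steps is

$$k^{\,1+\Theta(1/\log\log k)}.$$

The cost of an unknown change function is therefore almost linear in $k$, yet larger than $k$ times any power of $\log k$.

These results concern the number of observations. Our monitor has large constants and running time exponential in $k$. It improves on regression when $k$ is large and $\varepsilon\ge k^{-c}$ for a small absolute constant $c>0$. Running both monitors with parameter $\delta/2$ and intersecting their intervals gives the better of the two bounds.

### Related Work

The closest work is [7]. Cano et al. [5] place its monitor in a common framework with monitors for Markovian systems [8], and supply time-uniform intervals of the kind developed by Howard et al. [9]. Their treatment of additive dynamics still requires the change function.

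With an unknown change function, $\psi_t$ is linear in $k+1$ unknown parameters. For sub-Gaussian noise and bounded parameters, the confidence ellipsoids and the elliptical potential lemma of Abbasi-Yadkori et al. [1] give the quadratic bound above. To our knowledge, this is the best dependence on $k$ that follows from existing results. For general adaptive designs, such confidence bounds cannot be substantially improved [10, 13]. We use a special property of monitoring: consecutive means differ by a single unknown parameter. Counting imprecise steps follows the "knows what it knows" model of Li et al. [14].

Several ingredients come from earlier work. We apply the estimator of [7] to sliding windows, with the cube-root trade-off familiar from learning under drift [4]. Balancing bets to obtain a forecast is an instance of defensive forecasting [16]. Turning online predictions into confidence statements appears in [2], and Jin [12] uses short lists of corrections as experts. The lower bound uses the splitting of posterior beliefs [3] and initial enlargement of filtrations [11]. What we add is a cascade that repeatedly reduces the number of wrong parameters without locating them, and a nested construction showing that the loss of accuracy along this cascade is inherent.

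## 2 Problem Setup

### 2.1 The Interaction Model with Unknown Changes

We consider one group until Section 5. At step $t$, the monitor receives an observation $O_t$ consisting of a real feature $X_t$, the agent's action, and the environment's reaction. A known map assigns to $O_t$ a *type* $A_t\in\{1,\dots,k\}$. Let $(\mathcal F_t)$ be a filtration to which the observations are adapted, and put

$$\psi_t=\mathbb E(X_t\mid\mathcal F_{t-1}),\qquad \xi_t=X_t-\psi_t .$$

**Assumption 1.** There are a known function $\Delta_0$, an unknown table $\theta\in[-1,1]^k$, and a tolerance $h\ge0$ such that, for all $t$:

1. $\psi_{t+1}=\psi_t+\Delta_0(O_t)+\theta(A_t)+r_t$, where $|r_t|\le h$;
2. $\mathbb E(e^{\lambda\xi_t}\mid\mathcal F_{t-1})\le e^{\lambda^2/2}$ for all $|\lambda|\le1$.

The second condition is the sub-exponential condition of [7], in units where $\sigma$, $\nu$, and the unknown changes are at most one. The model of [7] is the case in which $h=0$ and $\theta$ is known to vanish. If there are only $k$ possible observations, Assumption 1 allows an arbitrary unknown change function bounded by one. The initial mean and the policies of the agent and the environment are unrestricted.

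The accumulated known changes can be subtracted from the features and added back to the output. We therefore take $\Delta_0=0$.

### 2.2 The Monitoring Problem

Fix a horizon $T$ and parameters $\varepsilon,\delta\in(0,1)$. A monitor maps $O_1,\dots,O_t$ to an interval $I_t$. It is *pointwise sound* if $\mathbb P(\psi_t\in I_t)\ge1-\delta$ for each $t\le T$, and *uniformly sound* if

$$\mathbb P(\psi_t\in I_t\text{ for all }t\le T)\ge1-\delta .$$

In both cases the inequality must hold for every process satisfying Assumption 1. Step $t$ is *imprecise* if the radius of $I_t$ exceeds $\varepsilon$.

**Problem 1.** Design a sound monitor with as few imprecise steps as possible.

We count imprecise steps because a radius that depends only on $t$ cannot tend to zero: a new type may first appear at any time. Logarithms are natural unless a base is shown.

## 3 An Interval Estimator That Learns the Change Function

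### 3.1 Warm-Up: A Coin with Unknown Shifts

One might estimate $\theta(a)$ by averaging $X_{t+1}-X_t$ over the steps of type $a$. This fails even for a fair $\pm1$ coin that never changes. If the type is the outcome of the toss, the average over heads tends to $-1$.

A remedy is to replace $X_t$ by a forecast $p_t$ of $\psi_t$ made before the toss. A forecaster that has to learn $k$ parameters can be wrong on about $k$ steps, and all of these might belong to one type. Protecting every type in this way takes about $k$ samples per type, or $k^2$ in total.

Suppose instead that we take only $R\ll k$ samples per type. The wrong forecasts then spoil only about $k/R$ table entries. We do not know which ones, but a second forecaster has only these entries to learn, so it is wrong on about $k/R$ steps. The table built from its forecasts has about $k/R^2$ spoiled entries, and so on until none remain. The price is accuracy: a table with errors of size $u$ yields forecasts with errors of size about $u^{1/3}$.

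### 3.2 The Interval Estimator

Fix the number of stages $D\ge1$, and define

$$\Lambda=2\log\frac{3T}{\delta},\qquad L_{D+1}=\left\lceil\frac{8\Lambda}{\varepsilon^2}\right\rceil,\qquad L_{j-1}=256L_j^3,\qquad \varepsilon_j=\sqrt{\frac{8\Lambda}{L_j}},\qquad R=\lceil k^{1/D}\rceil L_1^5 .$$

Then $\varepsilon_{D+1}\le\varepsilon$, and for $1\le j\le D+1$,

$$16L_{j-1}=(16L_j)^3,\qquad \varepsilon_{j-1}=\frac{\varepsilon_j}{16L_j}.\tag{1}$$

If $k>T$ or $L_1>T$, the monitor always outputs $\mathbb R$, and Theorem 1 below is trivial. We assume $k,L_1\le T$ from now on.

**Tables and windows.** The monitor keeps tables $\hat\theta_0,\dots,\hat\theta_D$. The table $\hat\theta_0$ is identically zero. The others start empty, and each entry is written at most once. Time $t$ is *$j$-ready* if $t>L_j$ and, by the end of step $t-1$, the table $\hat\theta_{j-1}$ has entries for all of $A_{t-L_j},\dots,A_{t-1}$. For a table $\vartheta$, the window estimate is

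$$\hat E^j_t(\vartheta)=\frac1{L_j}\sum_{s=t-L_j}^{t-1}\left(X_s+\sum_{u=s}^{t-1}\vartheta(A_u)\right).$$

**Experts.** For $1\le j\le D$, put $s_j=\lfloor k^{1-(j-1)/D}\rfloor$. A stage-$j$ *expert* $e$ is a list of $s_j$ pairs, each consisting of a type and a multiple of $1/L_{j-1}$ in $[-1,1]$. Its table $\vartheta^e$ gives each listed type its first listed value and agrees with $\hat\theta_{j-1}$ elsewhere. Each expert starts with capital $W^e=1$. Stakes are set by the continuous function

$$\zeta_j(y)=\frac{\varepsilon_j}{20L_j^2}\,\operatorname{sgn}(y)\,\min\left\{1,\left(\frac{|y|}{\varepsilon_j}-2\right)_+\right\}.$$

**Algorithm 1 (`CascadeEstimator`).** At time $t$, output $\hat E_t^{D+1}(\hat\theta_D)\pm\varepsilon$ if $t$ is $(D+1)$-ready, and $\mathbb R$ otherwise. In addition, for each $j\le D$ such that $t$ is $j$-ready:

1. Compute $f^e_t=\hat E_t^j(\vartheta^e)$ for every stage-$j$ expert.
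2. Let the forecast $p_t^j$ be the least $p\in[\min_e f_t^e,\max_e f_t^e]$ with $\sum_eW^e\zeta_j(f_t^e-p)=0$. Set $\lambda_t^e=\zeta_j(f_t^e-p_t^j)$.
3. After seeing $O_t$, multiply $W^e$ by $1+\lambda_t^e v_t$, where $v_t$ is $X_t-p_t^j$ clipped to $[-3L_j,3L_j]$.
4. If type $A_t$ has fewer than $R$ stage-$j$ sample times, make $t$ one of them.

One step after type $a$ receives its $R$-th stage-$j$ sample time, write $\hat\theta_j(a)$. Its value is the average of $X_{t+1}-p_t^j$ over those sample times, clipped to $[-1,1]$.

The root in step 2 exists by the intermediate value theorem. At times that are not $j$-ready, all stage-$j$ stakes are zero. The forecasts, stakes, and output at time $t$ depend only on $O_1,\dots,O_{t-1}$.

### 3.3 Soundness of the Interval Estimator

We give the steps of the argument here and the proofs in Appendix A. There we define an event $\mathcal G$ of probability at least $1-\delta$ on which all relevant noise sums are small. Lemmas 1–3 hold on $\mathcal G$, provided that $h\le\varepsilon_0$.

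An entry $\hat\theta_j(a)$ written by time $T$ is *bad* if $|\hat\theta_j(a)-\theta(a)|>7\varepsilon_j$. A $j$-ready time is a stage-$j$ *mistake* if $|p_t^j-\psi_t|>4\varepsilon_j$.

**Accurate tables give accurate estimates.**

**Lemma 1.** Let $1\le j\le D+1$ and $L_j<t\le T$. If $|\vartheta(A_u)-\theta(A_u)|\le7\varepsilon_{j-1}$ for $t-L_j\le u<t$, then $|\hat E_t^j(\vartheta)-\psi_t|\le\varepsilon_j$. For an arbitrary table with values in $[-1,1]$, the error is at most $2L_j$.

**Few bad entries cause few mistakes.** Some expert corrects all bad entries. It bets only when the forecast is off, so the steps with accurate forecasts cost it nothing.

**Lemma 2.** Let $1\le j\le D$. If $\hat\theta_{j-1}$ has at most $s_j$ bad entries, then there are at most $45s_jL_j^3$ stage-$j$ mistakes.

**Few mistakes cause fewer bad entries.** Each mistake affects one entry, and many mistakes are needed to spoil it.

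**Lemma 3.** For $1\le j\le D$, the table $\hat\theta_j$ has fewer than $k^{1-j/D}$ bad entries. In particular, $\hat\theta_D$ has none.

**Most steps are ready.**

**Lemma 4.** On every run, at most $k^{1+1/D}(16L_1)^6$ times are not $(D+1)$-ready.

Together, these lemmas give the main result.

**Theorem 1.** Let $D\ge1$ and $Z=288\,\varepsilon^{-2}\log(3T/\delta)$. Under Assumption 1 with $h\le Z^{-3^{D+1}}$, `CascadeEstimator` is uniformly sound. On every run, its number of imprecise steps is at most

$$k^{1+1/D}\,Z^{\,6\cdot3^D}.$$

For $h=0$, the horizon need not be known. At times $2^{i-1}<t\le2^i$, report the output of a copy with horizon $2^i$ and error probability $\delta2^{-i-1}$. This monitor is uniformly sound on the infinite run. Its bound up to time $T$ has an additional factor $O(\log 2T)$, and $Z$ grows by a constant factor.

## 4 A Lower Bound for All Monitors

We show that a system whose mean has just moved by $3\varepsilon$ can look almost exactly like a static one, even after the relevant types have occurred many times. Put

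$$x=\frac{\log k}{\log(1/\varepsilon)} .$$

In this section $\varepsilon\le1/24$ and $\eta\in(0,1/2)$ is fixed. Asymptotic statements refer to $x\to\infty$ and are uniform in $\varepsilon$. The proofs are in Appendix B.

The idea is to give a secret type a large effect and to conceal its earlier occurrences. Before each occurrence, the agent moves the mean in the opposite direction, using secret types with smaller effects. Their occurrences are concealed in the same way, and so on.

### 4.1 A Nested Schedule

Let $\ell$ be the largest even integer not exceeding $1/(288\varepsilon^2)$. Let $d$ be the least positive integer with $d\,3^{d-1}\log\ell\ge\log k$. For $1\le j\le d$, define

$$\ell_j=\ell^{\,3^{d-j}},\qquad w_j=3\varepsilon\sqrt{\ell/\ell_j},$$

and put $w_0=w_1$. Then

$$w_d=3\varepsilon\le\tfrac18,\qquad 32\ell_jw_j^2\le1,\qquad w_j=\ell_jw_{j-1}\quad(j\ge2).\tag{2}$$

Each time step is a *slot* of some class $(j,+)$ or $(j,-)$, and $j$ is its *tier*. A *$j$-block* consists of an opening ramp, a middle part of length $4\ell_j$, and a closing ramp.

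- For $j\ge2$, each ramp consists of $\ell_j$ pairs of slots of classes $(j-1,+),(j-1,-)$. For $j=1$, each ramp is a single such pair.
- For $j<d$, the middle is tiled by $(j+1)$-blocks. This is possible because their length $8\ell_{j+1}$ divides $4\ell_{j+1}^3$. For $j=d$, all middle slots have class $(d,+)$.

Thus, for $j\ge1$, every tier-$j$ slot lies in the middle of a $j$-block. Put

$$\gamma=\frac{1-\eta}{2d},\qquad m=\left\lfloor\frac{k}{4d}\right\rfloor,\qquad \Gamma=\exp\left(1+2\sqrt{\log k}\right).$$

The schedule consists of as many $1$-blocks as fit into $k^{1+\gamma}$ steps, and $T_0$ denotes its length. Each class of tier at least one has its own alphabet of $m$ types. Each tier-zero slot has a private alphabet of two types.

In the *static process*, $\theta=0$, the features are independent fair signs, and the types are drawn independently and uniformly from the alphabets of their slots. The observation is $O_t=(X_t,A_t)$, with $A_t$ viewed as the agent's action.

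### 4.2 Concealing a Change

We start from a process that violates the model and remove the violations one tier at a time.

A *scenario* is a finite filtered probability space with adapted features $X_t\in\{-1,1\}$, adapted types at some of the slots, and an $\mathcal F_0$-measurable table $\theta$. It also has a predictable *nominal mean* $\psi_t$ with $\psi_1=0$ and

$$\psi_{t+1}=\psi_t+\theta(A_t)+c_t+e_t .$$

Here $c_t$ and $e_t$ are adapted, and $\theta(A_t)$ is read as zero at slots that do not yet have a type. We use the following terms.

- A *push* is a step with $c_t\ne0$.
- The *failure probability* is $\mathbb P(e_t\ne0\text{ for some }t\le T_0)$.
- The *bias* is the largest value of $|\mu_t-\psi_t|$, where $\mu_t=\mathbb E(X_t\mid\mathcal F_{t-1})$.
- The scenario has *order $j$* if exactly the slots of tiers above $j$ have types, all pushes are at tier $j$, and a push in class $(j,\pm)$ equals $\pm w_j$.
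- It has *load $N$* if the expected number of pushes is at most $N$.

An *extension* adds random variables and enlarges the filtration. It may redefine $\psi$, $c$, and $e$, but it preserves the joint law of the existing random variables.

**Replacing pushes by types.** Pushes can be carried out by secretly chosen types. Chance occurrences of those types create new pushes, but these are unpredictable.

**Lemma 5.** A scenario of order $j$ and load $N\ge1$ has an extension with the same nominal mean and bias in which the tier-$j$ slots have types. These types are uniform, mutually independent, and independent of the original scenario. The failure probability grows by at most $1/\Gamma$. If $j=0$, no pushes remain. If $j\ge1$, all pushes are at tier $j$, have absolute value $w_j$, and satisfy

$$\mathbb P(c_t\ne0\mid\mathcal F_{t-1},X_t)\le\pi:=2\Gamma N/m.$$

**Replacing unpredictable pushes by smaller ones.** The agent occasionally prepares an offset during an opening ramp, and lets a push occur only when the offset can absorb it.

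**Lemma 6.** Consider a scenario produced by Lemma 5 with $j\ge1$. Suppose that $|\mu_t|\le1/2$ for all $t$ and that $\beta:=64\Gamma^2\ell_j\pi\le1/4$. Then it has an extension of order $j-1$ and load $\beta T_0$ such that:

1. at each time, the nominal mean changes by at most $w_j$, and changes at all with probability at most $\beta$;
2. the bias grows by at most $\beta$;
3. the failure probability grows by at most $4T_0k^{-2}+T_0\beta^2$.

Alternating the two lemmas gives the lower bound.

**Theorem 2.** For every $\eta\in(0,1/2)$ there is $x_0$ such that the following holds. Let $\varepsilon\le1/24$, $x\ge x_0$, $\delta\le1/5$, $T\ge k^2$, and $h=0$. On the static process, every pointwise sound monitor has, in expectation, at least

$$k^{\,1+(1/2-\eta)/\log_3x}$$

imprecise steps.

**Corollary 1.** Fix $\delta\le1/5$ and an integer $C\ge2$, and let $T=k^C$, $h=0$, and $\varepsilon\le1/24$. Let $N^*$ be the optimal worst-case expected number of imprecise steps, under either notion of soundness. As $x\to\infty$,

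$$k^{\,1+(1/2-o(1))/\log_3x}\ \le\ N^*\ \le\ k^{\,1+(1+o(1))/\log_3x}.$$

In particular, $N^*=k^{1+\Theta(1/\log\log k)}$ for fixed $\varepsilon$.

## 5 Lending and Attention Allocation with Unknown Dynamics

Suppose that each of two groups satisfies Assumption 1 when its observations are indexed by its own clock, and that observations of one group do not move the other group's mean. We run one estimator per group with error probability $\delta/2$. The interval for a group's next mean is available as soon as its previous observation is complete. With probability at least $1-\delta$, the difference of the two intervals therefore contains the current difference of means throughout the run. Its radius is $2\varepsilon$ whenever both estimators are precise.

**Lending.** In the lending problem of [7], let the type consist of the applicant's score and the outcome: rejection, repayment, or default. There are $k=3(c_{\max}+1)$ types. Theorem 1 monitors the disparity in average scores without knowing the rule by which scores are updated.

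**Attention allocation.** Let the type be the number of attention units sent to a location. The effect of each allocation on the Poisson incident rate may now be unknown. As in [7], we assume that rates stay positive and bounded. With $y$ units, the discovery probability is $\mathbb E\min\{1,y/(X+1)\}$. The usual coupling of Poisson variables shows that it is nonincreasing and $1$-Lipschitz in the rate. Intervals for the rates thus give intervals for the disparity in discovery probabilities.

**Continuous observations.** Suppose that observations lie in $[0,1]^p$ and that the unknown change function is bounded by one and $1$-Lipschitz in the maximum norm. Take $D=1$, and use as types the $\lceil Z^9\rceil^p$ cells of a regular grid. Assumption 1 then holds with $h=Z^{-9}$. Theorem 1 gives a uniformly sound monitor with $Z^{O(p)}$ imprecise steps, which is polylogarithmic in the horizon.

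## 6 Conclusion and Future Work

The change function in [7] can be learned during monitoring without restricting the agent. For $k$ types and fixed accuracy, the optimal number of imprecise steps is $k^{1+\Theta(1/\log\log k)}$.

Three questions remain open. First, the two constants in Corollary 1 differ by a factor of two. Second, we have not determined the exact exponent when $\varepsilon$ is a fixed power of $1/k$. Third, our monitor enumerates exponentially many experts, and we do not know whether a polynomial-time monitor can achieve $k^{1+o(1)}$ imprecise steps.

## References

1. Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
2. Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.
3. R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
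4. R. D. Barve and P. M. Long. On the complexity of learning from drifting distributions. *Information and Computation*, 1997.
5. F. Cano, T. A. Henzinger, and K. Kueffner. Algorithmic fairness: A runtime perspective. arXiv:2507.20711, 2025.
6. A. D'Amour, H. Srinivasan, J. Atwood, P. Baljekar, D. Sculley, and Y. Halpern. Fairness is not static: Deeper understanding of long term fairness via simulation studies. *FAT\**, 2020.
7. T. A. Henzinger, M. Karimi, K. Kueffner, and K. Mallik. Runtime monitoring of dynamic fairness properties. *FAccT*, 2023. arXiv:2305.04699.
8. T. A. Henzinger, M. Karimi, K. Kueffner, and K. Mallik. Monitoring algorithmic fairness. *CAV*, 2023.
9. S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 2021.
10. H. Hu and D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.
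11. J. Jacod. Grossissement initial, hypothèse (H′) et théorème de Girsanov. In *Grossissements de filtrations: exemples et applications*. Springer, 1985.
12. T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
13. T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
14. L. Li, M. L. Littman, and T. J. Walsh. Knows what it knows: A framework for self-aware learning. *ICML*, 2008.
15. L. T. Liu, S. Dean, E. Rolf, M. Simchowitz, and M. Hardt. Delayed impact of fair machine learning. *ICML*, 2018.
16. V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

## A Proofs of the Technical Claims in Section 3

**The event $\mathcal G$.** For predictable $\lambda_t\in[-1,1]$, Assumption 1 and Markov's inequality give

$$\mathbb P\left(\sum_{t\le T}\left(\lambda_t\xi_t-\lambda_t^2/2\right)>z\right)\le e^{-z}.\tag{3}$$

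Consider a predictable selection of at most $n$ times, where $n\ge2\Lambda$. Apply (3) with $z=\Lambda$, taking $\lambda_t=\pm\sqrt{2\Lambda/n}$ at the selected times and zero elsewhere. This shows that the selected noise terms have a sum of absolute value at most $\sqrt{2n\Lambda}$, except with probability $2e^{-\Lambda}$.

Let $n_j$ be the number of stage-$j$ experts. We define $\mathcal G$ as the event that the following hold up to time $T$.

- (a) $|\xi_t|\le2\Lambda$ for all $t$.
- (b) For $1\le j\le D+1$, the average of any $L_j$ consecutive noise terms has absolute value at most $\varepsilon_j/2$.
- (c) For every stage and type, the sum of $\xi_{t+1}$ over its sample times $t<T$ has absolute value at most $\sqrt{2R\Lambda}$.
- (d) For every stage $j$ and expert $e$, we have $\sum_t\lambda_t^e\xi_t\ge-\frac12\sum_t(\lambda_t^e)^2-\log n_j-\Lambda$.

The selection in (c) is predictable, because it is known at time $t$ whether $t$ is a sample time. Condition (d) follows from (3) applied to $-\lambda_t^e$ and a union bound over experts. Since $k\le T$ and $D\le L_1\le T$,

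$$\mathbb P(\mathcal G^c)\le\bigl(2T+2(D+1)T+2Dk+D\bigr)e^{-\Lambda}\le9T^2e^{-\Lambda}\le\delta .$$

We will use $L_j\ge8\Lambda\ge16$ and $L_1\ge2^{20}$. Also, $k(2L_{j-1}+1)\le513T^4\le e^{4\Lambda}$, so

$$\log n_j\le4s_j\Lambda.\tag{4}$$

**Proof of Lemma 1.** Assumption 1 gives

$$\hat E_t^j(\vartheta)-\psi_t=\frac1{L_j}\sum_{s=t-L_j}^{t-1}\xi_s+\frac1{L_j}\sum_{s=t-L_j}^{t-1}\sum_{u=s}^{t-1}\bigl(\vartheta(A_u)-\theta(A_u)-r_u\bigr).$$

The first term is at most $\varepsilon_j/2$ in absolute value by (b). For an accurate table, the second is at most $8\varepsilon_{j-1}L_j=\varepsilon_j/2$ by (1). For an arbitrary table, it is at most $3(L_j+1)/2$, so the total is at most $2L_j$. ∎

**Proof of Lemma 2.** Choose an expert $e$ whose list contains every type with a bad entry in $\hat\theta_{j-1}$, and which pairs each listed type $a$ with a grid point nearest to $\theta(a)$. This choice depends on the run, which is allowed because (d) holds for all experts. By Lemma 1, $|f_t^e-\psi_t|\le\varepsilon_j$ at every $j$-ready time. Write $\lambda_t=\lambda_t^e$ and $p_t=p_t^j$. The sums below are over $j$-ready times.

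If $\lambda_t>0$, then $f_t^e-p_t>2\varepsilon_j$, and so $\psi_t-p_t>\varepsilon_j$. The case $\lambda_t<0$ is symmetric. Hence

$$\lambda_t(\psi_t-p_t)\ge\varepsilon_j|\lambda_t| .$$

The forecast lies between the experts' predictions, so Lemma 1 gives $|p_t-\psi_t|\le2L_j$. With (a), we get $|X_t-p_t|\le3L_j$, so the clipping in step 3 is inactive.

All capital multipliers lie in $[1/2,3/2]$, and the choice of $p_t$ keeps the total capital equal to $n_j$. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and then (d), we obtain

$$\begin{aligned}
\log n_j\ge\log W^e&\ge\sum_t\lambda_t(\psi_t-p_t)+\sum_t\lambda_t\xi_t-9L_j^2\sum_t\lambda_t^2\\
&\ge\varepsilon_j\sum_t|\lambda_t|-10L_j^2\sum_t\lambda_t^2-\log n_j-\Lambda .
\end{aligned}$$

Since $|\lambda_t|\le\varepsilon_j/(20L_j^2)$, this and (4) give $\frac{\varepsilon_j}{2}\sum_t|\lambda_t|\le9s_j\Lambda$.

At a mistake, $|f_t^e-p_t|>3\varepsilon_j$, so $|\lambda_t|=\varepsilon_j/(20L_j^2)$. The number of mistakes is therefore at most $360s_j\Lambda L_j^2/\varepsilon_j^2=45s_jL_j^3$. ∎

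**Proof of Lemma 3.** We use induction on $j$. The table $\hat\theta_{j-1}$ has at most $s_j$ bad entries: for $j=1$ because $s_1=k$, and otherwise by the induction hypothesis. Thus Lemma 2 applies.

At a sample time of type $a$,

$$X_{t+1}-p_t^j=\theta(a)+r_t+\xi_{t+1}+(\psi_t-p_t^j).$$

Suppose that $\hat\theta_j(a)$ is written and that $M_a$ of its sample times are mistakes. Clipping cannot increase the error. By (c) and $R\ge L_j$,

$$|\hat\theta_j(a)-\theta(a)|\le h+\sqrt{\frac{2\Lambda}R}+4\varepsilon_j+\frac{2L_jM_a}{R}\le6\varepsilon_j+\frac{2L_jM_a}{R}.$$

A bad entry therefore needs $M_a>\varepsilon_jR/(2L_j)$. Different types have disjoint sample times, so the number of bad entries is at most

$$\frac{90s_jL_j^4}{\varepsilon_jR}<\frac{s_jL_1^5}{R}\le k^{1-j/D}.$$

Here we used $1/\varepsilon_j\le\sqrt{L_j}$, $L_j\le L_1$, and $90<\sqrt{L_1}$. ∎

**Proof of Lemma 4.** Let $U_j$ be the number of times that are not $j$-ready. Then $U_1\le L_1\le kR$.

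Suppose that $\hat\theta_j(A_u)$ is unwritten at the end of step $u$. Then $u$ is either not $j$-ready or a stage-$j$ sample time. There are at most $U_j+kR$ such times, and each lies in at most $L_{j+1}$ windows of length $L_{j+1}$. Including the first $L_{j+1}$ steps, we get

$$U_{j+1}\le L_{j+1}(1+U_j+kR).$$

By induction and (1),

$$U_{D+1}\le kR\prod_{j=2}^{D+1}3L_j\le kR\,(16L_1)^{1/3+1/9+\cdots}\le8k^{1+1/D}L_1^{11/2}\le k^{1+1/D}(16L_1)^6 .\qquad∎$$

**Proof of Theorem 1.** We have $16L_{D+1}\le Z$. By (1), $16L_1\le Z^{3^D}$ and $16L_0\le Z^{3^{D+1}}$. In particular, $h\le1/L_0\le\varepsilon_0$.

On $\mathcal G$, the table $\hat\theta_D$ has no bad entries by Lemma 3. Lemma 1 with $j=D+1$ then shows that every output contains $\psi_t$. The imprecise steps are exactly the times that are not $(D+1)$-ready, and Lemma 4 bounds their number. ∎

## B Proofs of the Technical Claims in Section 4

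**Proof of Lemma 5.** First let $j=0$. For each slot of class $(0,\pm)$, choose one of its two types uniformly and independently, and add this choice to $\mathcal F_0$. Give the chosen type the table value $\pm w_0$ and the other the value zero. Use the chosen type if the slot has a push, and the other type otherwise. The table now accounts for every push. Conditionally on the entire original scenario, the new types are independent and uniform.

Now let $j\ge1$ and $n=\lceil\Gamma N\rceil$. For each sign, draw a list of $n$ independent uniform types from the alphabet of class $(j,\pm)$, and add the lists to $\mathcal F_0$. Give listed types the value $\pm w_j$ and the other types of that alphabet the value zero. At each tier-$j$ slot $t$, also draw an independent uniform type $V_t$, revealed at time $t$. We distinguish three cases.

- If $c_t=0$, set $A_t=V_t$ and $c'_t=-\theta(V_t)$.
- If $t$ is the $i$-th push of its class and $i\le n$, let $A_t$ be the $i$-th list element and set $c'_t=0$. Here $\theta(A_t)=c_t$.
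- If $t$ is a later push, set $A_t=V_t$ and $c'_t=0$, and add $c_t-\theta(A_t)$ to $e_t$.

The nominal mean is unchanged. So is $\mu_t$, because the added randomness is independent of the original scenario. By Markov's inequality, the third case ever occurs with probability at most $1/\Gamma$.

Conditionally on the original scenario, the new types are distinct coordinates of a family of independent uniform variables, so they have the stated law. Finally, a new push requires $V_t$ to be listed. Given the past and $X_t$, this has probability at most $n/m\le\pi$. ∎

**Proof of Lemma 6.** We perform the following construction in each $j$-block. Put $H=8\ell_j$, which bounds the length of the block, and index its times starting from one.

*Offsets.* We define deterministic paths $g^+$ and $g^-$ that start at zero. The path $g^\pm$ moves by $\pm w_{j-1}$ after each slot of class $(j-1,\pm)$ in the opening ramp. It moves by $\mp w_{j-1}$ after each slot of class $(j-1,\mp)$ in the closing ramp. It thus equals $\pm w_j$ throughout the middle and is zero after the block. Put $g^0=0$. Define

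$$y_t^\pm=\frac{g_t^\pm X_t}{1+\mu_tX_t},\qquad G_t^\pm=\prod_{s\le t}(1+y_s^\pm).$$

Since $\mathbb P(X_t=z\mid\mathcal F_{t-1})=(1+\mu_tz)/2$ for $z\in\{-1,1\}$,

$$\mathbb E(y_t^\pm\mid\mathcal F_{t-1})=0,\qquad \mathbb E(X_ty_t^\pm\mid\mathcal F_{t-1})=g_t^\pm,\qquad |y_t^\pm|\le2w_j\le\tfrac14.\tag{5}$$

Let $\tau$ be the first time in the block at which there is a push or one of $G_t^+,G_t^-$ leaves $[1/\Gamma,\Gamma]$. If there is no such time, put $\tau=\infty$.

*A martingale of beliefs.* Let $q_t^\pm=\mathbb P(c_t=\pm w_j\mid\mathcal F_{t-1},X_t)$ and $q_t=q_t^++q_t^-\le\pi$. Start from $\rho_0^\pm=\alpha:=2\Gamma H\pi$. For $t\le\tau$, set

$$\rho_t^\pm=\begin{cases}\dfrac{\rho_{t-1}^\pm(1+y_t^\pm)-q_t^\pm}{1-q_t}&\text{if }c_t=0,\\[2mm] \mathbf 1\{c_t=\pm w_j\}&\text{if }c_t\ne0,\end{cases}$$

and keep these values constant after $\tau$. On $\{t\le\tau\}$,

$$\mathbb E(\rho_t^\pm\mid\mathcal F_{t-1},X_t)=\rho_{t-1}^\pm(1+y_t^\pm).\tag{6}$$

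By (5), both processes are martingales.

To bound them, put $S_t=\prod_{s\le t}(1-q_s)\ge1-H\pi\ge1/2$. If $t\le\tau$ and no push has occurred by time $t$, solving the recursion gives

$$\rho_t^\pm=\frac{G_t^\pm}{S_t}\left(\alpha-\sum_{s\le t}\frac{q_s^\pm S_{s-1}}{G_s^\pm}\right).$$

For $s\le\tau$ we have $G_s^\pm\in[1/(2\Gamma),2\Gamma]$. The bracket therefore lies in $[0,\alpha]$, and $0\le\rho_t^\pm\le4\Gamma\alpha=\beta$. With $\rho_t^0=1-\rho_t^+-\rho_t^-$, the triple $\rho_t$ is always a probability vector, and $\rho_t^0\ge1/2$ before the first push.

*The extension.* Conditionally on the entire original scenario, draw $J\in\{+,-,0\}$ according to the final value of $\rho$, independently for different blocks. Reveal $J$ immediately before its block begins. This preserves the law of the original variables, and $\mathbb P(J=i\mid\mathcal F_t)=\rho_t^i$. Inside the block, define

$$\psi'_t=\psi_t+g_t^J\mathbf 1\{t\le\tau\},\qquad c'_t=(g_{t+1}^J-g_t^J)\mathbf 1\{t<\tau\},\qquad e'_t=e_t+c_t-g_t^J\mathbf 1\{t=\tau\}.$$

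Outside the $j$-blocks nothing changes. The process $\psi'$ is predictable, and the scenario equation holds. It also holds at block boundaries, where the offsets vanish. The new scenario has order $j-1$. Since $\mathbb P(J\ne0)=2\alpha\le\beta$, the bound on the load and claim 1 follow.

*Bias.* The conditional laws of the labels of completed blocks are $\mathcal F_{t-1}$-measurable, so these labels do not affect the conditional mean of $X_t$. For the current label, Bayes' rule gives

$$\mathbb E(X_t\mid\mathcal F_{t-1},J=i)=\frac{\mathbb E(X_t\rho_t^i\mid\mathcal F_{t-1})}{\rho_{t-1}^i}$$

whenever the denominator is positive. For $t>\tau$, this equals $\mu_t$. For $t\le\tau$, equations (5) and (6) show that it equals $\mu_t+g_t^\pm$ when $i=\pm$. When $i=0$, it equals

$$\mu_t-\frac{\rho_{t-1}^+g_t^++\rho_{t-1}^-g_t^-}{\rho_{t-1}^0},$$

which is within $4\beta w_j\le\beta$ of $\mu_t$. This proves claim 2.

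*Failures.* Suppose that $G^+$ and $G^-$ stay in $[1/\Gamma,\Gamma]$ and that the block contains at most one push. If there is no push, then $\tau=\infty$. If there is one, it occurs at time $\tau$ in the middle of the block, and $J$ equals its sign, so $g_\tau^J=c_\tau$. In both cases $e'=e$ on the block.

By (2) and (5), $\sum_t(y_t^\pm)^2\le4Hw_j^2\le1$. Hence $|\log G_t^\pm-\sum_{s\le t}y_s^\pm|\le1$. The maximal Azuma–Hoeffding inequality gives

$$\mathbb P\left(\max_t\Bigl|\sum_{s\le t}y_s^\pm\Bigr|>2\sqrt{\log k}\right)\le2k^{-2}.$$

Summing over signs and blocks gives at most $4T_0k^{-2}$. Any two given times are both pushes with probability at most $\pi^2$. So some block contains two pushes with probability at most $T_0H\pi^2\le T_0\beta^2$. This proves claim 3. ∎

**Proof of Theorem 2.**

*Parameters.* Since $\log\ell=\Theta(\log(1/\varepsilon))$, we have $d=(1+o(1))\log_3x$. In particular, $d\to\infty$ and $d=O(\log\log k)$, so $k^\gamma\to\infty$. The definition of $d$ gives

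$$k^{1/d}\le\ell_1\le k^{3/(d-1)} .$$

For large $x$, it follows that $k\le k^{1+\gamma}/2\le T_0\le k^{3/2}$. The positive tiers use at most $2dm\le k/2$ types. Tier zero uses at most $2T_0/\ell_1\le2k^{1+\gamma-1/d}\le k/2$ types. The schedule therefore fits both the alphabet and the horizon. After time $T_0$, all processes continue without noise and with a fixed type.

*Removing a push.* Fix a tier-$d$ slot $t^*$. Start from the scenario with a single push $c_{t^*}=w_d$, no failures, and independent features with means $\psi_t=w_d\mathbf 1\{t>t^*\}$. It has order $d$, bias zero, and load $N_d=1$. Apply Lemmas 5 and 6 for $j=d,\dots,1$, and then Lemma 5 for $j=0$. The successive parameters are

$$\beta_j=\frac{128\Gamma^3\ell_jN_j}{m},\qquad N_{j-1}=\beta_jT_0\ge N_j .$$

Using $T_0/m\le8dk^\gamma$ and $\prod_j\ell_j\le\ell_1^{3/2}=k^{o(1)}$, we obtain

$$N_0\le(1024\,d\,\Gamma^3k^\gamma)^d\,\ell_1^{3/2}=k^{(1-\eta)/2+o(1)} .$$

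Consequently, for all $j$,

$$T_0\beta_j^2\le N_0^2/T_0\le k^{-\eta+o(1)}.\tag{7}$$

Throughout the construction, $|\psi_t|\le w_d+\sum_{j=1}^dw_j\le3w_d\le3/8$, and the bias is at most $b:=\sum_j\beta_j=o(1)$. Hence the hypotheses of Lemma 6 hold at each application.

Let $P$ be the law of the final scenario. It has no pushes. By (7), we have $T_0b^2=o(1)$, and the failure probability is at most

$$\frac{d+1}{\Gamma}+\frac{4dT_0}{k^2}+\sum_jT_0\beta_j^2=o(1).$$

Moreover, $P(\psi_{t^*+1}=w_d)\ge1-b$. The features have their original law, and the types are uniform, mutually independent, and independent of the features. Thus the first $t^*+1$ observations differ from those of the static process only in the law of $X_{t^*+1}$. The total variation distance is $w_d/2\le1/16$.

*Obtaining a valid process.* Define $Q$ by

$$\frac{dQ}{dP}=\prod_{t\le T_0}\frac{1+\psi_tX_t}{1+\mu_tX_t}.$$

Under $Q$, the conditional mean of $X_t$ is exactly $\psi_t$. Bounding each conditional relative entropy by the $\chi^2$-divergence gives

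$$\mathrm{KL}(P\,\|\,Q)\le\sum_t\mathbb E_P\frac{(\mu_t-\psi_t)^2}{1-\psi_t^2}\le2T_0b^2=o(1).$$

By Pinsker's inequality, $P$ and $Q$ are at total variation distance $o(1)$.

Put $\tilde\psi_t=\sum_{s<t}\theta(A_s)$. If $e_s=0$ for all $s<t$, then $\tilde\psi_t=\psi_t$, and we set $\tilde X_t=X_t$. Otherwise we set $\tilde X_t=\tilde\psi_t$. Under $Q$ and given $\mathcal F_{t-1}$, the variable $\tilde X_t$ has mean $\tilde\psi_t$ and lies in an interval of length two. Hoeffding's lemma gives the noise condition of Assumption 1.

The table $\theta$ is $\mathcal F_0$-measurable, and $\tilde\psi_t$ depends only on $\theta$ and past types. By the tower property, conditionally on each value of $\theta$, the process $(\tilde X_t,A_t)$ satisfies Assumption 1 with $h=0$ in its natural filtration.

*Conclusion.* Apply pointwise soundness for each value of $\theta$ and average. Under $Q$, the monitor run on $(\tilde X_t,A_t)$ covers $\tilde\psi_{t^*+1}$ with probability at least $4/5$. We pass to $P$ and discard the events of a failure or of $\psi_{t^*+1}\ne w_d$. The monitor run on $(X_t,A_t)$ then satisfies

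$$P(w_d\in I_{t^*+1})\ge\tfrac45-o(1).$$

On the static process, $I_{t^*+1}$ therefore contains $w_d$ with probability at least $4/5-1/16-o(1)$. It also contains zero with probability at least $4/5$. For large $x$, it contains both with probability at least $1/2$, and then its radius is at least $3\varepsilon/2$.

The static process does not depend on $t^*$. The middle makes up at least half of each block, so there are at least $2^{-d}T_0$ choices of $t^*$. The expected number of imprecise steps is thus at least $2^{-d-2}k^{1+\gamma}$. Since $d^2=o(\log k)$, this equals

$$k^{\,1+(1/2-\eta/2-o(1))/\log_3x},$$

which exceeds the stated bound for large $x$. ∎

**Proof of Corollary 1.** Uniform soundness implies pointwise soundness, so Theorem 2 gives the lower bound for both notions.

For the upper bound, note that $\log\log k=\log x+\log\log(1/\varepsilon)$. Hence $\log Z=O(\log x\cdot\log(1/\varepsilon))$. Apply Theorem 1 with

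$$D=\left\lfloor\log_3\frac{x}{(\log x)^3}\right\rfloor=(1-o(1))\log_3x .$$

Then $6\cdot3^D\log Z=O\bigl(\log k/(\log x)^2\bigr)$, so the number of imprecise steps is at most $k^{1+(1+o(1))/\log_3x}$. ∎
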